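\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\xd}{x^\dagger}
\newcommand{\Bl}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\he}{\hat\epsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Hybrid Lanczos Tikhonov procedures regularize nonlinear ill-posed problems for every Krylov dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-stationary Tikhonov methods for ill-posed nonlinear least squares problems with nonzero residual, in which step $k$ is computed in a Krylov space of dimension $\ell_k$. Bellavia, Donatelli and Riccietti observed that very small dimensions regularize in practice, whereas their analysis needs large ones. We prove, in Hilbert space, that their method is a locally convergent regularization method for every sequence $\ell_k\ge1$. This holds for every problem satisfying their nonlinearity condition if the parameter $q$ of the method is close to one, and for every $q$ if the nonlinearity constant is small. In the second case the result also covers Lanczos-truncated Levenberg--Marquardt steps. Under a range condition, a stopping rule that knows neither the residual nor the smoothness index $\mu\in(0,1/2)$ attains the optimal order $\delta^{2\mu/(2\mu+1)}$. All constants are independent of the Krylov dimensions. The classical argument by monotonicity of the error is not available: in $\mathbb R^n$ the error can increase even for $\ell_k=n-1$.
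\end{abstract}

\section{Introduction}
Let $F:\mathcal D(F)\subseteq X\to Y$ be a differentiable map between real Hilbert spaces, and let $\xd$ be a solution of the ill-posed problem
\begin{equation}\label{problem}
\min_x f(x)=\tfrac12\|F(x)-y\|^2 .
\end{equation}
The residual $\|F(\xd)-y\|$ may be positive, as happens when the model is imperfect, and its size is unknown. Only data $y^\delta$ with $\|y-y^\delta\|\le\delta$ are available, so an algorithm has to work with $f_\delta(x)=\frac12\|F(x)-y^\delta\|^2$.

For zero residual, the Landweber iteration, the Levenberg--Marquardt method and several inexact Newton methods are known to be regularization methods of optimal order \cite{HNS,H97,H10,Jin}. Less is known for nonzero residual. There are rates for minimizers of the Tikhonov functional \cite{CK}, convergence results for the gradient method \cite{Kin}, and accuracy estimates for Gauss--Newton type methods when $F'(\xd)$ has closed range \cite{Kok}. Bellavia and Riccietti \cite{BR} established regularizing properties of an elliptical trust-region method whose steps are computed exactly.

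On large problems steps are computed by \emph{hybrid methods} \cite{CG}, which regularize the projection of the linearized problem onto a Krylov space. Error bounds for such methods typically ask the projected operator to be close to the full one. For instance, the rates of \cite[Corollary 6]{BDFR} for linear problems ask for a distance of order $\delta$. Bellavia, Donatelli and Riccietti \cite{BDR} introduced a hybrid version of the method of \cite{BR}, called LTR. They bound the change of the error over one step, and obtain a decrease when the Krylov dimension $\ell_k$ is large enough. They do not obtain convergence as $\delta\to0$. Their experiments, however, show essentially no loss of accuracy with $\ell_k=5$ and $2500$ unknowns. This raises the question whether the Krylov dimension matters for regularization at all.

We show that it does not, in the following sense.
\begin{enumerate}
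\item For every sequence $\ell_k\ge1$, LTR is a regularization method with strong convergence (Theorem \ref{thm:reg}). This is proved under the nonlinearity condition of \cite{BDR} with any constant $\sigma<1$, provided the parameter $q$ is close to one. If $\sigma$ is small, it is proved for any given $q\in(0,1)$, for all bounded regularization parameters that obey the projected $q$-condition of \cite{BDR} and the acceptance test, and for Levenberg--Marquardt steps too. This second case uses a weaker assumption, which also follows from the classical tangential cone condition when the residual is zero.
\item In the second case, under a range condition, the iterates attain the order $\delta^{2\mu/(2\mu+1)}$ for $0<\mu<1/2$ (Theorem \ref{thm:rate}). This order is optimal already for linear problems with zero residual. It is reached by a stopping rule that looks ahead. The rule of \cite{BDR} gives exactly the lower order $\delta^{\mu/(\mu+1)}$. We know of no earlier order-optimal result for a nonlinear Levenberg--Marquardt type iteration with nonzero residual and nonclosed range, even with exact steps.
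\end{enumerate}

These results cannot be obtained by sharpening the monotonicity estimate of \cite{BDR}, because monotonicity is false (Proposition \ref{prop:ex}). We prove instead that the error can never grow by more than a fixed factor, over any number of steps. The main reason is that a Lanczos step, however inaccurate, cannot create a sizeable error at low frequencies unless some is already there. A second ingredient is that the nonlinearity condition of \cite{BR,BDR} forces $f$ to be locally convex.

Section \ref{sec:pre} describes the method and the structure of its steps. Section \ref{sec:ass} discusses the nonlinearity conditions. Section \ref{sec:stab} proves the stability estimate, from which Sections \ref{sec:reg} and \ref{sec:rate} derive the regularizing properties and the rates.

\paragraph{Notations}
$\Bl_t$ is the closed ball of radius $t$ about $\xd$. Throughout, $\delta\le1$ and $F$ has a Lipschitz continuous Fr\'echet derivative $J$ on a neighbourhood of $\Bl_{2\rho}$. We put
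\[
B(x)=J(x)^*J(x),\qquad g(x)=\nabla f_\delta(x),\qquad A=B(\xd),\qquad E(x)=\|A^{1/2}(x-\xd)\|.
\]
A subscript $k$ refers to the iterate $x_k$, and the argument $x$ is dropped when it is clear. The null space of $A$ is $\mathcal N(A)$, and $\mathbf 1_I$ is the indicator function of a set $I$.

\section{Preliminaries}\label{sec:pre}
\subsection{The hybrid Lanczos iteration}
Fix a point with $g\ne0$. After $\ell$ steps, Golub--Kahan bidiagonalization gives an isometry $Q$ from $\mathbb R^\ell$ onto $\mathcal K_\ell(B,g)=\operatorname{span}\{g,\dots,B^{\ell-1}g\}$ and the matrix $H=Q^*BQ$. In case of breakdown, $\ell$ is reduced to the dimension of this space. We consider the steps
\begin{equation}\label{step}
p=-Q\phi_z(H)Q^*g,\qquad \phi_z(t)=\re\frac1{t+z},\qquad \re z\ge0,\quad s:=|z|>0 .
\end{equation}
For $z=i\sqrt\lambda$ we have $\phi_z(t)=t/(t^2+\lambda)$, and $p$ is the LTR step. For $z=\lambda>0$ it is the Levenberg--Marquardt, or spherical trust-region, step in the Krylov space \cite{GLRT,CG}. The \emph{length} of the step is the computable number
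\[
\omega=-\ip gp/\|g\|^2 .
\]

\begin{algorithm}[h]
\caption{$k$-th step of the hybrid Lanczos iteration}\label{alg}
The constants $q,\eta\in(0,1)$ and $s_{\max}$ are fixed. The point $x_k$, with $g_k\neq0$, is given.
\begin{enumerate}
\item Choose any $\ell_k\ge1$ and compute $Q$ and $H$.
\item Choose any $z_k$ with $|z_k|\le s_{\max}$ such that the step \eqref{step} satisfies
\begin{align}
\|Q^*(B_kp_k+g_k)\|&\ge q\|g_k\|,\label{qc}\\
f_\delta(x_k)-f_\delta(x_k+p_k)&\ge\eta\big(-\ip{g_k}{p_k}-\tfrac12\|J_kp_k\|^2\big).\label{acc}
\end{align}
\item Put $x_{k+1}=x_k+p_k$.
\end{enumerate}
\end{algorithm}

Condition \eqref{qc} is the projected $q$-condition of \cite{BDR}, and \eqref{acc} is their acceptance test. The choices in Algorithm \ref{alg} may depend on the data and on the history in any way.

\subsection{Structure of the Lanczos step}
Since $Q^*g$ is cyclic for $H$ and $\mathcal K_\ell(B,g)$ lies in the range of $J^*$, the eigenvalues of $H$ satisfy $0<\theta_1<\dots<\theta_\ell$. Let $m_j$ be the squared components of $Q^*g/\|g\|$ in the eigenbasis, so that $\omega=\sum m_j\phi_z(\theta_j)>0$. For polynomials $R$ of degree less than $\ell$ one has $R(B)g=QR(H)Q^*g$ \cite[Ch.~13]{Hig}. Hence $p=-P(B)g$, where $P$ interpolates $\phi_z$ at the $\theta_j$. Explicitly, for real $t$,
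\begin{equation}\label{P}
P(t)=\re\frac{1-R_z(t)}{t+z},\qquad R_z(t)=\prod_{j=1}^\ell\frac{\theta_j-t}{\theta_j+z}.
\end{equation}
The polynomial $P$ may be huge on the spectrum of $B$. The following bounds are nevertheless uniform in $\ell$.

\begin{lemma}\label{lem:lan}
Every step \eqref{step} satisfies
\begin{itemize}
\item[(a)] $\omega\le1/s$, \ $\|p\|^2\le\omega\|g\|^2/s$, \ $\|Jp\|^2\le\omega\|g\|^2$.
\end{itemize}
If \eqref{qc} holds, then also:
\begin{itemize}
\item[(b)] $q^2(\theta_1+\re z)\le s^2\omega$, and there is $u\in X$ with $\|u\|\le\|g\|$, $\ip gu\ge q^2\|g\|^2$ and $\|Ju\|^2\le s^2\omega\|g\|^2$.
\item[(c)] $|P(t)|\le\omega/q^2+2t/s^2$ for $0\le t\le s$.
\item[(d)] $p=-P(0)g-Bv$ with $\|Jv\|^2\le4\omega\|g\|^2/s^2$. Here $v=\tilde P(B)g$ and $\tilde P(t)=(P(t)-P(0))/t$.
\item[(e)] For $\Gamma\ge1$ and $\xi>0$ there is $L=L(\Gamma,\xi)$ such that either $|P|\le L/s$ on $[0,\Gamma s]$, or $\|p+\phi_z(B)g\|\le\xi\|g\|/s$.
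\end{itemize}
\end{lemma}

\begin{proof}
For $t\ge0$ we have $|t+z|^2\ge t^2+s^2$. Thus $0\le\phi_z\le1/s$ and $t\phi_z(t)\le1$, which gives (a).

Put $\chi(t)=s^2/|t+z|^2\le1$. Since $1-t\phi_z(t)=\re\frac z{t+z}$, condition \eqref{qc} gives $\sum m_j\chi(\theta_j)\ge q^2$. Moreover
\begin{equation}\label{om}
s^2\omega=\sum m_j(\theta_j+\re z)\chi(\theta_j).
\end{equation}
This proves (b), with $u=Q\chi(H)Q^*g$.

For $0\le t\le s$ every factor of $R_z(t)$ has modulus at most one. Keeping only the first,
\[
|P(t)|\le\phi_z(t)+|\theta_1-t|/s^2\le(\theta_1+\re z+2t)/s^2,
\]
and (c) follows from (b). Keeping only the $j$-th factor at $t=0$,
\[
|P(\theta_j)-P(0)|\le|\phi_z(\theta_j)-\phi_z(0)|+\frac{|R_z(0)|}s\le\frac{2\theta_j}{s|\theta_j+z|}.
\]
So $\tilde P(\theta_j)^2\le4\chi(\theta_j)/s^4$, and \eqref{om} gives (d).

For (e), let $n_0$ be the number of $\theta_j$ in $[0,\Gamma s]$. On this interval $|R_z|\le\Gamma^{n_0}$, so $|P|\le(1+\Gamma^{n_0})/s$. We now compare the shifts $z$ and $z/2$. Put $r_z(t)=R_z(t)/(t+z)$, so that $\phi_z-P=\re r_z$. The function $r_{z/2}$ is the difference between $1/(t+z/2)$ and its interpolant at the $\theta_j$. Hence $\|r_{z/2}(B)g\|\le4\|g\|/s$ in the complexification of $X$. From $|t+z|^2-|t+z/2|^2\ge\frac34s^2$ for $t\ge0$ we get
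\[
|r_z(t)|\le\gamma_0^{n_0}|r_{z/2}(t)|,\qquad \gamma_0=\Big(1-\frac3{4(\Gamma+1)^2}\Big)^{1/2}.
\]
Therefore $\|p+\phi_z(B)g\|\le4\gamma_0^{n_0}\|g\|/s$. Either $4\gamma_0^{n_0}\le\xi$, or $n_0$ is bounded in terms of $\Gamma$ and $\xi$.
\end{proof}

By (a), the test \eqref{acc} implies
\begin{equation}\label{dec}
f_\delta(x_k)-f_\delta(x_{k+1})\ge\tfrac\eta2\,\omega_k\|g_k\|^2 .
\end{equation}

\begin{remark}\label{rem:ltr}
On $\Bl_\rho$, conditions \eqref{qc} and \eqref{acc} hold whenever $s$ exceeds a constant $\bar s$ independent of $\ell$ and $\delta$. Indeed $\theta_j\phi_z(\theta_j)\le\|B\|/s$, and by (a) and the Lipschitz continuity of $g$ the actual decrease is at least $(1-O(1/s))\omega\|g\|^2$. We assume $s_{\max}\ge\bar s$, so that Step 2 can be carried out.

LTR \cite[Algorithm 3]{BDR} is an instance of Algorithm \ref{alg}. With $\tilde s=H^{1/2}Q^*g$, its multiplier $\lambda=s^2$ satisfies $\|(H^2+\lambda)^{-1}\tilde s\|\le\Delta\le(1-q)\|\tilde s\|/\|H\|^2$, where $\Delta$ is the trust-region radius. Hence
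\begin{equation}\label{ltr}
z=is,\qquad \theta_\ell^2\le\frac{1-q}q\,s^2,
\end{equation}
which implies \eqref{qc}. The constraint is active, so $\lambda\le\|\tilde s\|/\Delta\le\lambda+\|H\|^2$. The first trial radius is at least $C_{\min}\|\tilde s\|$, and it is reduced by a fixed factor only while $s<\bar s$. Thus $s$ stays bounded.
\end{remark}

The number $P(0)$ can be negative. The step then moves the smoothest components of the error in the wrong direction.

\begin{proposition}\label{prop:ex}
Let $n$ be a multiple of $4$ and $q\in(0,1)$. There are an invertible linear problem in $\mathbb R^n$ with exact data and a step with $\ell=n-1$, satisfying \eqref{acc} and \eqref{ltr}, that increases the error.
\end{proposition}

\begin{proof}
Take $F(x)=B^{1/2}x$ and $y=0$, with $B=\operatorname{diag}(\xi,\frac1n,\dots,\frac{n-1}n)$. Let $x_0=B^{-1}g$ with $g=(1,\dots,1)^T$. Fix $z=is$ with $s\ge n$ and $s^2\ge1/(1-q)$. Then \eqref{acc} and \eqref{ltr} hold. As $\xi\to0$, the $\theta_j$ tend to positive limits, by strict interlacing. In the limit
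\[
P(0)=-\re\frac{\prod\theta_j}{is\prod(\theta_j+is)}<0,
\]
because the denominator has argument $n\pi/2-\sum\arctan(\theta_j/s)$ and the sum is less than one. Hence $\ip{x_0}p=-P(\xi)/\xi+O(1)\to+\infty$, and $\|x_0+p\|>\|x_0\|$ for small $\xi$.
\end{proof}

By scaling, $x_0$ can be taken arbitrarily close to the solution.

\subsection{Stopping rules}
The rule of \cite{BR,BDR} stops at the first index $k^*$ with
\begin{equation}\label{stop1}
\|g_{k^*}\|\le\bar\tau\|J_{k^*}\|\,\delta .
\end{equation}
Our second rule, for $\delta>0$, estimates the unknown residual from a later iterate. Put
\[
t_k=\sum_{j<k}\omega_j+\Big(\sum_{j<k}s_j^{-2}\Big)^{1/2}.
\]
Let $\bar k$ be the first index $k$ such that $t_k\ge\rho^2/\delta^2$, or $g_k=0$, or $\|x_{k+1}-x_0\|>\rho/2$. It is finite because $s_j\le s_{\max}$. The rule returns the first iterate $x_{k^*}$ with
\begin{equation}\label{stop2}
f_\delta(x_{k^*})\le f_\delta(x_{\bar k})+\bar\tau^2\delta^2 .
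\end{equation}
The idea of correcting the discrepancy by an estimate of the inconsistency comes from the generalized discrepancy principle \cite{TGSY}.

\section{The nonlinearity conditions}\label{sec:ass}
\begin{assumption}\label{A1}
There is $\sigma\in(0,1)$ such that, for all $x,\tilde x\in\Bl_{2\rho}$,
\[
\|\nabla f(\tilde x)-\nabla f(x)-B(x)(\tilde x-x)\|\le\sigma\|\nabla f(\tilde x)-\nabla f(x)\| .
\]
\end{assumption}

This is the condition of \cite{BR,BDR}. Their additional term $c\|\tilde x-x\|$ is absorbed in $\sigma$ by shrinking the ball. It allows large residuals. For example, if $U$ is bounded and linear, $F(x)=(Ux,\frac12\|Ux\|^2)$ and $y=(0,-R)$ with $R\ge0$, it holds near $0$ for every $\sigma>R/(1+R)$.

The condition implies that $f$ is convex near $\xd$. We prove this by comparing two functions along the gradient flow of one of them, an idea related to the determination of a convex function by the norm of its gradient \cite{BCD}.

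\begin{lemma}\label{lem:conv}
Under Assumption \ref{A1}, if $\|x-\xd\|+\|h\|\le2\rho$, then
\[
\frac{\|J(x)h\|^2}{2(1+\sigma)}\le f(x+h)-f(x)-\ip{\nabla f(x)}h\le\frac{\|J(x)h\|^2}{2(1-\sigma)} .
\]
\end{lemma}

\begin{proof}
Call the middle term $\varphi(h)$ and let $B=B(x)$. From $\|\nabla\varphi(h)-Bh\|\le\sigma\|\nabla\varphi(h)\|$ we get
\[
\frac{\|Bh\|}{1+\sigma}\le\|\nabla\varphi(h)\|\le\frac{\|Bh\|}{1-\sigma},\qquad
2\ip{\nabla\varphi(h)}{Bh}\ge\|Bh\|^2+(1-\sigma^2)\|\nabla\varphi(h)\|^2 .
\]
So $\ip{\nabla\varphi(h)}{Bh}$ lies between $\|Bh\|^2/(1+\sigma)$ and $\|Bh\|^2/(1-\sigma)$. The same holds at $h(t)=\exp(-tB)h$, since $\|h(t)\|\le\|h\|$. As $t\to\infty$, $h(t)$ converges to some $h_\infty\in\mathcal N(B)$. The gradient of $\varphi$ vanishes on the segment from $0$ to $h_\infty$, so $\varphi(h_\infty)=0$. It remains to note that
\[
\varphi(h)=\int_0^\infty\ip{\nabla\varphi(h(t))}{Bh(t)}\,dt,\qquad \int_0^\infty\|Bh(t)\|^2dt=\tfrac12\|J(x)h\|^2 .\qedhere
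\]
\end{proof}

Most of our analysis needs only the following condition.

\begin{assumption}\label{A2}
There are $\epsilon>0$ and $\kappa\in[0,1/\rho]$ such that, for $x\in\Bl_\rho$, $h\in X$ and $a=a(x):=\kappa^2E(x)^2$,
\begin{gather}
(1+\epsilon)^{-1}(A+a)\le B(x)+a\le(1+\epsilon)(A+a),\label{h1}\\
|\ip{\nabla f(x)-A(x-\xd)}h|\le\epsilon E(x)\,\|h\|_+,\qquad \|h\|_+:=\|(A+a)^{1/2}h\| .\label{h2}
\end{gather}
\end{assumption}

It remains true when $\epsilon$ or $\kappa$ is increased. For $\kappa=0$ it makes the range of $J(x)^*$ independent of $x$; this is the range condition mentioned in the introduction.

\begin{lemma}\label{lem:imp}
Assumption \ref{A1} implies Assumption \ref{A2} with $\kappa=1/\rho$ and $\epsilon=3\sqrt\sigma/(1-\sigma)$.
\end{lemma}

\begin{proof}
Let $\|h\|=\rho$, so that $a\|h\|^2=E^2$, and put $\Sigma=f(x+h)+f(x-h)-2f(x)$. Lemma \ref{lem:conv}, applied at $x$ and at $\xd$, gives
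\[
\frac{\|J(x)h\|^2}{1+\sigma}\le\Sigma\le\frac{\|J(x)h\|^2}{1-\sigma},\qquad
\frac{\|h\|_+^2}{1+\sigma}-\frac{E^2}{1-\sigma}\le\Sigma\le\frac{\|h\|_+^2}{1-\sigma}-\frac{E^2}{1+\sigma}.
\]
This proves \eqref{h1} with the factor $\frac{1+\sigma}{1-\sigma}\le1+\epsilon$.

If $E=0$, then $\nabla f(x)=0$ by Assumption \ref{A1}, and \eqref{h2} holds. Otherwise scale $h$ so that $\|h\|_+=\sqrt\sigma E$, which implies $\|h\|\le\rho$. The same two applications of Lemma \ref{lem:conv} give
\[
\ip{\nabla f(x)}h\le f(x+h)-f(x)\le\frac{E(x+h)^2}{2(1-\sigma)}-\frac{E^2}{2(1+\sigma)}\le\ip{A(x-\xd)}h+\frac{3\sigma}{1-\sigma}E^2 .
\]
Applying this to $\pm h$ yields \eqref{h2}.
\end{proof}

\begin{remark}
Assumption \ref{A2} also holds, with $\epsilon=O(\sigma)$ for small $\sigma$, if
\begin{equation}\label{suff}
\|(J(x)-J(\xd))h\|\le\sigma\|h\|_+,\qquad|\ip{F(\xd)-y}{J(x)h}|\le\sigma E(x)\|h\|_+ .
\end{equation}
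Indeed, the first bound gives \eqref{h1} and, by integration, $F(x)-F(\xd)=J(\xd)(x-\xd)+O(\sigma E)$. Expanding $\ip{F(x)-y}{J(x)h}$ then gives \eqref{h2}.

The second bound in \eqref{suff} is void for zero residual. With $\kappa=0$, the first follows on a small ball from the condition $J(x)=R_xJ(\xd)$, $\|R_x-I\|\le C\|x-\xd\|$, used for rates in \cite{HNS}. With $\kappa=1/\rho$ it follows, up to a constant factor, from the tangential cone condition $\|F(\tilde x)-F(x)-J(x)(\tilde x-x)\|\le\sigma\|F(\tilde x)-F(x)\|$. To see this, apply that condition to the pairs $(\xd,x)$, $(\xd,x+h)$ and $(x,x+h)$ with $\|h\|=\rho$. Finally, both bounds hold with $\kappa=0$ for $F(x)=G(Ux)$, if $U$ is bounded and linear, $G'$ is Lipschitz and bounded below, and $\rho$ and the residual are small.
\end{remark}

\section{Theoretical analysis: stability}\label{sec:stab}
We treat two cases, in terms of a large number $\Lambda$.
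\begin{description}
\item[Case I.] The parameter $q\in(0,1)$ is arbitrary, and Assumption \ref{A2} holds with $\epsilon\le1/\Lambda$.
\item[Case II.] Assumption \ref{A1} holds with an arbitrary $\sigma<1$, and the steps satisfy \eqref{ltr} with $1-q\le1/\Lambda$.
\end{description}
The letters $c,C$ denote positive constants that depend only on $(q,\eta)$ in Case I and only on $(\sigma,\eta)$ in Case II. They do not depend on $\Lambda$, $\kappa$, $\delta$ or the $\ell_k$. Every statement is meant for all sufficiently large $\Lambda$. The threshold depends on the same data, and on $M$ or $\mu$ where a statement fixes these.

\subsection{Basic estimates}
Assumption \ref{A2} holds in both cases, and we may take $\kappa>0$. On $\Bl_\rho$,
\begin{equation}\label{coer}
cE^2\le f(x)-f(\xd)\le CE^2,\qquad\ip{\nabla f(x)}{x-\xd}\ge cE^2 .
\end{equation}
In Case II this is Lemma \ref{lem:conv}. In Case I it follows from \eqref{h2} with $h=x-\xd$ and integration along the segment from $\xd$ to $x$. So the solutions of \eqref{problem} in $\Bl_\rho$ form the set $\mathcal S=\{x\in\Bl_\rho:E(x)=0\}$.

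By \eqref{h1}, $\|F(x)-F(\xd)\|\le CE$. Hence $f_\delta(x)-f_\delta(\xd)$ differs from $f(x)-f(\xd)$ by at most $C\delta E$. For a suitable constant $C_0$ we get, on $\Bl_\rho$,
\begin{equation}\label{D}
c(E^2+\delta^2)\le D(x):=f_\delta(x)-f_\delta(\xd)+C_0\delta^2\le C(E^2+\delta^2).
\end{equation}

Put $r=\rho/(2\Lambda)$. We call $x$ \emph{regular} if $x\in\Bl_r$ and $E(x)>\Lambda\delta$, and in Case II also $\|g\|>\Lambda\|J\|\delta$. At regular points $D$ is comparable to $E^2$, and we define
\[
b=\|g\|^2/E^2,\qquad\|h\|_-=\|(A+a)^{-1/2}h\| .
\]
The norms $\|\cdot\|_\pm$ are dual to each other. In an estimate for one step they are taken at its starting point. For the rest of this section fix $x^*\in\mathcal S\cap\Bl_r$ and write $e=x-x^*$. At regular points,
\begin{equation}\label{asmall}
\|A^{1/2}e\|=E,\qquad\sqrt a\,\|e\|\le E/\Lambda .
\end{equation}

\begin{lemma}\label{lem:basic}
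At a regular point $\|g\|_-\le CE$ and $\ip ge\ge cE^2$. A step of Algorithm \ref{alg} from that point satisfies
\begin{equation}\label{basic}
cE^2/\|e\|^2\le b\le Cs^2\omega\le Cs,\qquad\|p\|_-\le C\omega E,\qquad x+p\in\Bl_\rho .
\end{equation}
If $x_k,\dots,x_{l-1}$ are regular, then
\begin{equation}\label{cauchy}
\|x_l-x_k\|^2\le C\sum_{j=k}^{l-1}\omega_jE_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{h1} and \eqref{h2}, $\|g-\nabla f\|_-\le C\delta$ and $\|\nabla f\|_-\le CE$. Also $\|x^*-\xd\|_+\le E/\Lambda$. With \eqref{coer} this gives the first two claims, and hence $\|g\|\ge cE^2/\|e\|$. For the vector $u$ of Lemma \ref{lem:lan}(b),
\[
q^2\|g\|^2\le\|g\|_-\|u\|_+\le CE\,(s\sqrt\omega+\sqrt a)\,\|g\| .
\]
Here $E\sqrt a\le E^2/(\Lambda\|e\|)\le C\|g\|/\Lambda$ can be absorbed, so $b\le Cs^2\omega\le Cs$. Parts (c) and (d) of that lemma now give
\[
\|p\|_-\le|P(0)|\,\|g\|_-+C\|Jv\|\le C\omega E .
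\]
Moreover $\|p\|\le\|g\|/s\le CE^2/\|g\|\le C\|e\|$, so $x+p\in\Bl_\rho$.

For \eqref{cauchy} we adapt the Cauchy sequence argument of \cite{HNS}. For $k\le j<l$ we have $E_l^2\le CD_l\le CD_j$, so $\|x_l-x_j\|_+\le CE_j$ in the norm at $x_j$. Therefore
\[
\|x_j-x_l\|^2-\|x_{j+1}-x_l\|^2\le2\ip{p_j}{x_l-x_j}\le C\omega_jE_j^2 .
\]
Summation over $j$ finishes the proof.
\end{proof}

Our task is thus to bound $\sum\omega_jE_j^2$.

\subsection{The low frequencies of the error}
For $T>0$ define
\[
w(t)=\max\{1-\sqrt t,0\},\qquad W_T=w(TA),\qquad N_T(x)=\|A^{1/2}W_Te\|\le E(x).
\]
So $N_T$ measures the part of $E$ carried by the spectrum of $A$ below $1/T$. If $Ta\le1$, then
\begin{equation}\label{inv}
\|W_Th\|_+\le(2/T)\|W_Th\|_- .
\end{equation}
In this subsection we are in Case I. At a regular point, Assumption \ref{A2} gives
\begin{equation}\label{small}
\|(B-A)h\|_-\le\|h\|_+/\Lambda,\qquad\|g-Ae\|_-+\|g-Be\|_-\le CE/\Lambda .
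\end{equation}
By \eqref{h1}, a bounded Borel function $\psi(B)$ has operator norm at most $2\sup|\psi|$ for both norms $\|\cdot\|_\pm$. We also have
\begin{equation}\label{dich}
N_T(x)<E/2\quad\Longrightarrow\quad Tb\ge1/25 .
\end{equation}
Indeed, $h=(I-W_T)^2e$ satisfies $\|h\|\le\sqrt TE$ and $\|h\|_+\le2E$. Under the hypothesis of \eqref{dich},
\[
E^2/4\le\|A^{1/2}(I-W_T)e\|^2=\ip{Ae}h\le(\sqrt{Tb}+C/\Lambda)E^2 .
\]

\begin{lemma}\label{lem:one}
There are a number $\he\ge1/\Lambda$ that tends to zero as $\Lambda\to\infty$, a constant $c_1>0$, and for each $\xi>0$ a constant $L_\xi$ independent of $\Lambda$, with the following property. For every step from a regular point with $Ta\le1$,
\begin{align}
\|W_Tp\|_-&\le C\omega\,(N_T+\he E)&&\text{if }\omega<c_1T,\label{short}\\
\|W_Tp\|_-&\le L_\xi\,\omega\,(N_T+\he E)+\xi\omega E&&\text{in all cases.}\label{long}
\end{align}
\end{lemma}

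\begin{proof}
We first compare $W=W_T$ with $\hat W=w(TB)$. The resolvents $G_A=(I+TA)^{-1}$ and $G_B=(I+TB)^{-1}$ satisfy $G_A-G_B=TG_A(B-A)G_B$. Since $Ta\le1$, we have $\|TG_Ah\|_+\le\|h\|_-$. By \eqref{small} and telescoping, $G_A^m-G_B^m$ has norm at most $4m/\Lambda$ for $\|\cdot\|_+$. By the Weierstrass theorem, $w$ is a uniform limit on $[0,\infty)$ of polynomials in $1/(1+t)$. Hence
\[
\|(W-\hat W)h\|_\pm\le\he\|h\|_\pm,
\]
where $\he$ depends only on $\Lambda$ and tends to zero. The bound for $\|\cdot\|_-$ follows by duality, and we may assume $\he\ge1/\Lambda$. With \eqref{asmall}, \eqref{basic} and \eqref{small} we obtain
\begin{equation}\label{transfer}
\begin{split}
\|Wp\|_-&\le\|\hat Wp\|_-+C\he\,\omega E,\\
\|\hat Wg\|_-&\le\|B\hat We\|_-+CE/\Lambda\le C\|\hat We\|_++CE/\Lambda\le C(N_T+\he E).
\end{split}
\end{equation}

If $N_T\ge E/2$, both claims follow from $\|Wp\|_-\le\|p\|_-\le C\omega E$. Otherwise \eqref{dich} and \eqref{basic} give $1/T\le Cs^2\omega$. Lemma \ref{lem:lan}(c) then shows that
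\begin{equation}\label{Plow}
|P(t)|\le C\omega\qquad\text{for }0\le t\le\min\{s,1/T\}.
\end{equation}
In the identity $\hat Wp=-P(B)\hat Wg$ only the values of $P$ on $[0,1/T]$ matter. If $Ts\ge1$, both claims therefore follow from \eqref{transfer} and \eqref{Plow}.

Suppose $Ts<1$. Then $\omega\ge c_1/(Ts^2)\ge c_1/s\ge c_1T$ for a suitable $c_1$, so only \eqref{long} has to be proved. Also $1/T\le\Gamma s$ for a constant $\Gamma\ge1$. Apply Lemma \ref{lem:lan}(e). In its first alternative $|P|\le L\omega/c_1$ on $[0,1/T]$, and we conclude as before. In the second, put $\psi=P\mathbf 1_{[0,s]}+\phi_z\mathbf 1_{(s,\infty)}$. Then $|\psi|\le C\omega$ and
\[
\hat Wp=-\psi(B)\hat Wg+\zeta,\qquad\zeta=\hat W\mathbf 1_{(s,\infty)}(B)\,(p+\phi_z(B)g).
\]
Since $\|g\|^2=bE^2\le CsE^2$, we get $\|\zeta\|_-\le2s^{-1/2}\|\zeta\|\le C\xi E/s\le C\xi\omega E$. Rescaling $\xi$ gives \eqref{long}.
\end{proof}

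The next lemma says that low frequencies which are negligible at some iterate stay small for a while.

\begin{lemma}\label{lem:loc}
For every $M\ge1$ there is $\gamma_M>0$, independent of $\Lambda$, with the following property. Let $x_k,\dots,x_{l-1}$ be regular with $Ta_j\le1$, and let $\beta>0$. If
\[
\sum_{j=k}^{l-1}\omega_j\le MT,\qquad\sum_{j=k}^{l-1}\omega_jE_j\le MT\beta,\qquad N_T(x_k)\le\gamma_M\beta,
\]
then $N_T(x_l)\le\beta/M$.
\end{lemma}

\begin{proof}
By \eqref{inv}, $N_T(x_{j+1})\le N_T(x_j)+(2/T)\|W_Tp_j\|_-$. We follow the quantity $u=N_T/\beta$. By \eqref{short}, a block of consecutive steps with $\omega_j<c_1T$ changes $u$ into at most
\[
\exp(CM)\,(u+CM\he).
\]
By \eqref{long}, any other single step changes it into at most
\[
\inf_{\xi>0}\big\{(1+2ML_\xi)(u+\he)+2M\xi\big\}.
\]
Both bounds are nondecreasing in $u$ and tend to zero as $(u,\he)\to(0,0)$. There are at most $M/c_1$ steps of the second kind. So a composition of at most $2M/c_1+1$ such bounds controls $N_T(x_l)/\beta$. It is at most $1/M$ when $\gamma_M$ and $\he$ are small.
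\end{proof}

\subsection{A substitute for the monotonicity of the error}
We return to both cases. For a small constant $K>0$, to be chosen, define on $\Bl_\rho$
\[
\Phi(x)=\inf_{T>0}\big\{\|W_Te\|^2+KTD(x)\big\},\qquad0\le\Phi(x)\le\|e\|^2 .
\]
At a regular point the expression in braces tends to infinity with $T$. Its derivative is $KD-\ip e{(A/T)^{1/2}W_Te}$, which tends to $-\infty$ as $T\to0$. So the infimum is attained at some $T>0$, where the derivative vanishes. For $T'\ge T$ and $t\ge0$ we have $t\,w(T't)^2\le\sqrt{t/T'}\,w(Tt)$. Hence the minimizing $T$ satisfies
\begin{equation}\label{opt}
N_{T'}(x)^2\le\sqrt{T/T'}\;KD(x)\qquad\text{for all }T'\ge T .
\end{equation}

\begin{theorem}\label{thm:stab}
In Cases I and II, if $x_k,\dots,x_{m-1}$ are regular and $x^*\in\mathcal S\cap\Bl_r$, then
\[
\|x_m-x^*\|^2+\sum_{j=k}^{m-1}\omega_jE_j^2\le C\|x_k-x^*\|^2 .
\]
\end{theorem}

By \eqref{cauchy} it suffices to bound the sum.

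\begin{proof}[Proof in Case I]
We choose a large $M\ge4$, then a small $K$, then a large $\Lambda$. Until the last paragraph, $c$ and $C$ are independent of $M$ and $K$.

Let $T$ be a minimizer in $\Phi(x_k)$ and put $T'=MT/4$. Let $l$ be the first index in $(k,m]$ with $D_l\le D_k/M$, or $l=m$ if there is none. We call the steps $k,\dots,l-1$ a \emph{window}, and call it \emph{complete} if $D_l\le D_k/M$. Since $KTD_k\le\Phi(x_k)\le4r^2$, we have $T'a_j\le CM/(K\Lambda^2)\le1$ in the window.

\emph{Step 1: $N_T(x_j)<E_j/2$ for $k\le j<l$.} For $j=k$ this follows from \eqref{opt} if $K$ is small. Suppose it holds for the indices $k,\dots,j$. For these indices \eqref{dich} and \eqref{dec} give $\omega_i\le CT(D_i-D_{i+1})/D_i$. Since $D_j>D_k/M$ and $D_{j+1}\ge0$,
\begin{equation}\label{win}
\omega_i\le CT,\qquad\sum_{i=k}^j\omega_i\le C(1+\log M)T,\qquad\sum_{i=k}^j\omega_iE_i^2\le CTD_k .
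\end{equation}
Apply Lemma \ref{lem:loc} with $\beta=\sqrt{D_k}$ and a parameter $M'$ that is large in terms of $M$. Its hypotheses follow from \eqref{win}, from $E_i\le C\beta$, and from \eqref{opt} if $K\le\gamma_{M'}^2$. We get $N_T(x_{j+1})\le\sqrt{D_k}/M'$. If $j+1<l$, this is less than $E_{j+1}/2$, because $E_{j+1}^2\ge cD_k/M$. This completes the induction. In particular \eqref{win} holds for $j=l-1$.

\emph{Step 2: $\Phi$ decreases over a complete window.} Write $W'=W_{T'}$ and $u_j=N_{T'}(x_j)+\he\sqrt{D_k}$. For large $M$, \eqref{win} gives $\omega_j<c_1T'$ throughout the window. By \eqref{short}, \eqref{asmall} and \eqref{inv},
\[
\|W'p_j\|_-\le C\omega_ju_j,\qquad\|W'e_j\|_++\|W'p_j\|_+\le Cu_j,\qquad u_{j+1}\le(1+C\omega_j/T')\,u_j .
\]
As $\sum\omega_j/T'\le C(1+\log M)/M\le C$, we have $u_j\le Cu_k$. Using \eqref{opt} and \eqref{win},
\[
\|W'e_l\|^2-\|W'e_k\|^2\le C\sum_{j=k}^{l-1}\omega_ju_j^2\le C(1+\log M)\big(KM^{-1/2}+\he^2\big)TD_k\le\tfrac14KTD_k .
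\]
The last inequality holds by the choice of $M$ and then of $\Lambda$. Also $\|W'e_k\|\le\|W_Te_k\|$. For a complete window $T'D_l\le TD_k/4$, and therefore
\[
\Phi(x_l)\le\|W'e_l\|^2+KT'D_l\le\Phi(x_k)-\tfrac12KTD_k .
\]

By \eqref{win}, a complete window contributes at most $(C/K)(\Phi(x_k)-\Phi(x_l))$ to the sum, and an incomplete one at most $(C/K)\Phi(x_k)$. Divide all the steps into successive windows, of which only the last can be incomplete. The total is at most $(C/K)\Phi(x_k)\le(C/K)\|e_k\|^2$.
\end{proof}

\begin{proof}[Proof in Case II]
We show that $\Psi=\|e\|^2+\alpha\Phi$ decreases by at least $c\,\omega E^2$ at each step, for a small constant $\alpha\in(0,1]$. Since $0\le\Psi\le2\|e\|^2$, this bounds the sum.

Put $\vartheta=(1-q)/q\le2/\Lambda$, and choose $K$ so that $KD\le E^2/4$ at regular points. At such a point $\|g-\nabla f\|\le\|g\|/\Lambda$, and $\|Ae\|\le2\|\nabla f\|$ by Assumption \ref{A1}. Let $T$ be a minimizer in $\Phi(x)$ and $W=W_T$. By \eqref{opt},
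\[
E/2\le\|A^{1/2}(I-W)e\|\le\sqrt T\|Ae\|\le C\sqrt T\|g\| .
\]
Using the same $T$ to bound $\Phi(x+p)$, and then \eqref{dec}, we obtain
\begin{equation}\label{Psi}
\Psi(x+p)-\Psi(x)\le2\ip hp+2\|p\|^2-c\alpha\,\omega E^2,\qquad h=e+\alpha W^2e .
\end{equation}
By \eqref{ltr} and \eqref{basic}, $\|p\|^2\le\vartheta\|g\|^2/s^2\le C\vartheta\omega E^2$. It remains to choose $\alpha$, independently of $\Lambda$, so that
\begin{equation}\label{hp}
\ip hp\le C\sqrt\vartheta\,\omega E^2 .
\end{equation}
The last term of \eqref{Psi} then dominates for large $\Lambda$.

If $\ell=1$, then $p=-\omega g$. By Lemma \ref{lem:basic}, $\ip hg\ge(c-C\alpha)E^2\ge0$ for small $\alpha$, so \eqref{hp} holds.

Let $\ell\ge2$. Then $\ip hp=-P(0)\ip hg-\ip{Bh}v$, with $v$ as in Lemma \ref{lem:lan}(d). By \eqref{P}, \eqref{ltr} and Lemma \ref{lem:lan}(b),
\[
|P(0)|\le\theta_1\theta_2/s^3\le\sqrt\vartheta\,\theta_1/s^2\le C\sqrt\vartheta\,\omega .
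\]
Since $|\ip hg|\le CE^2$, it suffices to prove $\ip{Bh}v\ge0$. From $\tilde P(\theta_j)=(\theta_j^2+s^2)^{-1}-P(0)/\theta_j$ we get
\[
\|s^2v-g\|\le(\vartheta+\sqrt\vartheta)\|g\| .
\]
Assumption \ref{A1} gives $\nabla f(x^*)=0$ and $\|Be-\nabla f(x)\|\le\sigma\|\nabla f(x)\|$. Applied at $x$ and at $\xd$, it also gives
\[
\|BW^2e\|\le2\|\nabla f(x)-\nabla f(x-W^2e)\|\le2\|\nabla f(x)\|+\frac{2\|A(I-W^2)e\|}{1-\sigma}\le C\|g\| .
\]
Thus $\|Bh-g\|\le(\sigma+C\alpha+C/\Lambda)\|g\|\le\frac{1+\sigma}2\|g\|$ for small $\alpha$ and large $\Lambda$. Hence
\[
s^2\ip{Bh}v\ge\Big(\frac{1-\sigma}2-2(\vartheta+\sqrt\vartheta)\Big)\|g\|^2\ge0 .\qedhere
\]
\end{proof}

\section{Theoretical analysis: regularizing properties}\label{sec:reg}
The iterates need not depend continuously on the data, since $\ell_k$ and $z_k$ are arbitrary. We use compactness instead.

\begin{lemma}\label{lem:comp}
Let $B^{(n)}\to B$ in operator norm and $g^{(n)}\to g\ne0$. Let $p^{(n)}$ be corresponding steps \eqref{step}, with arbitrary dimensions $\ell^{(n)}$ and with $|z^{(n)}|$ in a compact subset of $(0,\infty)$. Then $(p^{(n)})$ has a convergent subsequence.
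\end{lemma}

\begin{proof}
Let $\Pi_n$ be the orthogonal projector onto the $n$-th Krylov space and $S_n=\Pi_nB^{(n)}\Pi_n$. Then $p^{(n)}=-\phi_{z^{(n)}}(S_n)g^{(n)}$. We may assume that $z^{(n)}$ converges and that $\ell^{(n)}$ is constant or tends to infinity. By the Weierstrass theorem it suffices to show that $S_n^mg^{(n)}$ converges for every $m$.

Let $\mathcal K=\operatorname{span}\{B^jg:j\ge0\}$. If $\ell^{(n)}$ is constant and at most $\dim\mathcal K$, then $\Pi_n$ converges in norm and we are done. Otherwise each $h\in\mathcal K$ equals $R(B)g$ for a polynomial $R$ whose degree is less than $\ell^{(n)}$ for large $n$. Since $R(B^{(n)})g^{(n)}\to h$, we have $\Pi_nh\to h$. Induction on $m$ gives $S_n^mg^{(n)}\to B^mg$.
\end{proof}

\begin{theorem}\label{thm:reg}
Consider Case I or Case II with $\Lambda$ sufficiently large. Let $\|x_0-\xd\|\le c\rho/\Lambda$ and $\bar\tau\ge C\Lambda$, for suitable constants $c,C$. Run Algorithm \ref{alg} with arbitrary Krylov dimensions $\ell_k\ge1$. Stop it by \eqref{stop1} or, in Case I with $\delta>0$, by either \eqref{stop1} or \eqref{stop2}. Then:
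\begin{enumerate}
\item[(i)] $\|x_l-x^*\|\le C\|x_k-x^*\|$ for all $k\le l\le k^*$ and all $x^*\in\mathcal S\cap\Bl_r$.
\item[(ii)] If $\delta=0$, the iterates stop at a solution of \eqref{problem} or converge in norm to one.
\item[(iii)] If $\delta>0$, then $k^*$ is finite. For any runs from $x_0$ with noise levels $\delta_n\to0$, every subsequence of the returned iterates has a subsequence that converges in norm to a solution of \eqref{problem}.
\end{enumerate}
In particular, if $J(\xd)$ is injective, the returned iterates converge to $\xd$ as $\delta\to0$.
\end{theorem}

\begin{proof}
In this proof $C'$ may also depend on $\Lambda$, $\bar\tau$ and $\sup_{\Bl_\rho}\|J\|$.

\emph{The iterates before $k^*$ are regular.} Let $x\in\Bl_r$. Taking $h=\nabla f$ in Assumption \ref{A2} gives $\|\nabla f\|\le CE(\|J\|+\sqrt a)$. By \eqref{coer}, $E\sqrt a=\kappa E^2\le C\|\nabla f\|/\Lambda$. Hence $\|g\|\le\|J\|(CE+\delta)$, and a point of $\Bl_r$ that violates \eqref{stop1} is regular. For the rule \eqref{stop2}, the points $x_0,\dots,x_{\bar k}$ lie in $\Bl_\rho$. For $k<k^*$ we then have $D_k>\bar\tau^2\delta^2$, so $E_k>\Lambda\delta$ by \eqref{D}.

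If $x_0,\dots,x_{l-1}$ are regular, Theorem \ref{thm:stab} gives $\|x_l-\xd\|\le C\|x_0-\xd\|\le r$. By induction $x_k$ is regular for $k<k^*$, and (i) follows from that theorem.

\emph{Termination and exact data.} By \eqref{basic}, regular iterates satisfy
\begin{equation}\label{E4}
E_j^4/s_j^2\le C\rho^2\,\omega_jE_j^2 .
\end{equation}
As $s_j\le s_{\max}$, the sum $\sum_{j<k^*}E_j^4$ is finite. For $\delta>0$ this forces $k^*<\infty$. At the index given by \eqref{stop1} we have $\|\nabla f\|\le C'\delta$, so by \eqref{coer}
\begin{equation}\label{end1}
E_{k^*}^2\le C'\delta\,\|x_{k^*}-\xd\| .
\end{equation}
If $\delta=0$ and $k^*<\infty$, then $x_{k^*}\in\mathcal S$. If $k^*=\infty$, the iterates form a Cauchy sequence by \eqref{cauchy}, and $E_k\to0$. This proves (ii).

\emph{The rule \eqref{stop2} gives}
\begin{equation}\label{end2}
E_{k^*}\le C'\delta .
\end{equation}
Since $D_k$ decreases, it suffices by \eqref{D} to find $j\le\bar k$ with $E_j\le C'\delta$. Suppose $E_j>\Lambda\delta$ for all $j\le\bar k$. By the induction above these iterates are regular, so $g_{\bar k}\ne0$ and $x_{\bar k+1}\in\Bl_r$. Hence $t_{\bar k}\ge\rho^2/\delta^2$. Theorem \ref{thm:stab} and \eqref{E4} give $t_{\bar k}\min_{j<\bar k}E_j^2\le C\rho^2$, which provides the required $j$.

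\emph{The limit $\delta_n\to0$.} Let $x_k^n$ be the iterates of the $n$-th run, kept constant from its stopping index $k_n$ on. By \eqref{end1} or \eqref{end2}, $E(x^n_{k_n})\to0$. Suppose that $x_k^n\to\bar x_k$ along a subsequence, as is true for $k=0$. If $E(\bar x_k)=0$, then (i) with $x^*=\bar x_k$ gives $x^n_{k_n}\to\bar x_k$, and we are done. Otherwise $\nabla f(\bar x_k)\ne0$ and $k<k_n$ for large $n$, and by \eqref{basic} the $s_k^n$ are bounded away from zero. By Lemma \ref{lem:comp}, $x^n_{k+1}$ converges along a further subsequence.

If the first alternative never occurs, we pass to a diagonal subsequence with $x_k^n\to\bar x_k$ and $\omega_k^nE(x_k^n)^2\to d_k$ for every $k$. Theorem \ref{thm:stab} gives $\sum d_k<\infty$. Passing to the limit in \eqref{cauchy} and \eqref{E4} shows that $\bar x_k$ converges to some $x^*\in\mathcal S\cap\Bl_r$. By (i),
\[
\limsup_n\|x^n_{k_n}-x^*\|\le C\|\bar x_k-x^*\|
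\]
for every $k$. Letting $k\to\infty$ proves (iii).
\end{proof}

By Remark \ref{rem:ltr} and Lemma \ref{lem:imp}, the theorem applies to the unmodified algorithm of \cite{BDR}, with its own stopping rule and nonlinearity condition. No assumption on the rank of $J$ is needed.

\section{Theoretical analysis: convergence rates}\label{sec:rate}
\begin{theorem}\label{thm:rate}
Let $0<\mu<1/2$. Suppose that the hypotheses of Theorem \ref{thm:reg} hold in Case I, with $\kappa=0$ and with $\Lambda$ sufficiently large in terms of $q,\eta,\mu$. Let $x_0-\xd=A^\mu v_0$ with $\|v_0\|\le\beta_0$. Then, for arbitrary Krylov dimensions,
\begin{align*}
\|x_{k^*}-\xd\|&\le C'\beta_0^{\frac1{2\mu+1}}\,\delta^{\frac{2\mu}{2\mu+1}}&&\text{for the rule \eqref{stop2}},\\
\|x_{k^*}-\xd\|&\le C'\beta_0^{\frac1{\mu+1}}\,\delta^{\frac{\mu}{\mu+1}}&&\text{for the rule \eqref{stop1}}.
\end{align*}
The constant $C'$ depends only on $q,\eta,\mu,\Lambda,\bar\tau$ and $\sup_{\Bl_\rho}\|J\|$.
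\end{theorem}

\begin{proof}
Take $x^*=\xd$ and $\nu=\mu+\frac12<1$. We may assume $\beta_0>0$. In this proof $c$ and $C$ may also depend on $\mu$. Assumption \ref{A2} holds for every small $\kappa>0$, and none of our constants depends on $\kappa$. So the hypothesis $Ta_j\le1$ of Lemma \ref{lem:loc} can be met for any given $T$.

We claim that, with $\beta$ a suitable constant multiple of $\beta_0$,
\begin{equation}\label{claim}
N_T(x_k)\le\beta T^{-\nu}\qquad\text{for all }T>0\text{ and }k\le k^* .
\end{equation}
For $k=0$ this holds with $\beta_0$ in place of $\beta$. Assume \eqref{claim} for the indices $j\le k$, where $k<k^*$. Fix $c_2>0$ such that $c_2\sqrt D<E/2$ at regular points, and define $T_j$ by $\beta T_j^{-\nu}=c_2\sqrt{D_j}$. Then $N_{T_j}(x_j)<E_j/2$, so \eqref{dich} and \eqref{dec} give
\[
\omega_j\le CT_j(D_j-D_{j+1})/D_j .
\]
For $\alpha>0$, comparing the terms $j<k$ with an integral shows that
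\[
\sum_{j\le k}D_j^{-1-\alpha}(D_j-D_{j+1})\le(1+1/\alpha)D_k^{-\alpha}.
\]
We use this with $\alpha=\frac1{2\nu}$ and with $\alpha=\frac1{2\nu}-\frac12$, and obtain
\[
\sum_{j\le k}\omega_j\le CT_k,\qquad\sum_{j\le k}\omega_jE_j\le C\beta T_k^{1-\nu}.
\]
Since $E_{k+1}\le C\sqrt{D_k}$, there is $c_3>0$ with $E_{k+1}\le\beta(c_3T_k)^{-\nu}$. This gives \eqref{claim} at $x_{k+1}$ for $T\le c_3T_k$. For $T\ge c_3T_k$ the two sums are at most $MT$ and $MT\cdot\beta T^{-\nu}$, where $M\ge1$ depends only on $q,\eta,\mu$. We therefore set $\beta=\beta_0/\min\{\gamma_M,1\}$. Lemma \ref{lem:loc}, applied to $x_0,\dots,x_k$ with $\beta T^{-\nu}$ in place of $\beta$, gives \eqref{claim} at $x_{k+1}$ for these $T$ too. This proves the claim.

Since $w\ge\frac12$ on $[0,\frac14]$, \eqref{claim} with $T=1/(4t)$ yields $\|\mathbf 1_{(t/2,t]}(A)e_k\|\le C\beta_0t^\mu$. Moreover $e_k\perp\mathcal N(A)$. Indeed, this holds for $e_0$, each $p_j$ lies in the range of $J_j^*$, and $\mathcal N(J_j)=\mathcal N(A)$ by \eqref{h1} with $a=0$. Summing over dyadic intervals, we find $\|e_k\|\le C\beta_0t^\mu+t^{-1/2}E_k$ for all $t>0$. Optimizing in $t$ gives
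\[
\|e_k\|^{2\mu+1}\le C\beta_0E_k^{2\mu}.
\]
The two estimates now follow from \eqref{end2} and \eqref{end1}.
\end{proof}

\begin{remark}
Both orders are sharp. For a compact linear $F$ of infinite rank, no method has worst-case error $o(\delta^{2\mu/(2\mu+1)})$ under this source condition, even for zero residual \cite[Section 3.2]{EHN}. For the same $F$, take $y^\delta=y$ and $x_0-\xd=\beta_0t^\mu h$, where $Ah=th$ and $\|h\|=1$. If $\bar\tau\|J\|\delta=\beta_0t^{\mu+1}$, the rule \eqref{stop1} stops at once. The error is then a constant multiple of $\delta^{\mu/(\mu+1)}$, for arbitrarily small eigenvalues $t$. The loss of order in LTR is thus caused by its stopping rule and not by the Lanczos truncation.
\end{remark}

\section{Conclusions}
Under the stated conditions, hybrid Lanczos iterations regularize nonlinear least squares problems with nonzero residual, whatever the dimensions of their Krylov spaces. With a suitable stopping rule, neither the truncation nor a small unknown residual costs any order of accuracy. This explains the behaviour observed in \cite{BDR} for small $\ell_k$.

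The results are local and assume exact arithmetic. The threshold for $\Lambda$ is not explicit, so we do not cover every pair $\sigma<q$ allowed in \cite{BDR}, and we do not know whether convergence holds for all of them. Rates for $\mu\ge1/2$ are not treated. Finally, the rule \eqref{stop2} may run well beyond the iterate it returns, and we make no claim that its cost is optimal.

\end{document}
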